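# A Short Proof of the Regularity Condition for the Information Matrix of a Three-Layer Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract** – Fukumizu (1996) showed that a three-layer perceptron has a positive definite Fisher information matrix exactly when it is irreducible. We give a short, self-contained proof for any numbers of input, hidden and output units. Given a linear relation among the parameter derivatives, we clear its denominators and move the input by an imaginary multiple of the longest weight vector involved. By the Cauchy–Schwarz inequality exactly one denominator vanishes there, and a contradiction follows. The proof needs no general-position argument, no classification of singularities, and no induction over the hidden units.

**Keywords** – Multilayer perceptron, Information matrix, Irreducibility, Minimality, Linear independence.

## 1 INTRODUCTION

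A feed-forward network with Gaussian output noise is a nonlinear regression model (White, 1989). The usual asymptotic theory of such a model requires a nonsingular Fisher information matrix, and for multilayer perceptrons this requirement can fail. Fukumizu (1996) determined when it fails for one hidden layer of logistic units: some hidden unit is constant, has no outgoing weight, or has the same affine input as another unit up to sign. Networks without these defects are called irreducible, following Sussmann (1992).

The difficulty is to prove that the parameter derivatives of an irreducible network are linearly independent. For the hidden unit functions alone, without derivative terms, independence was proved by series expansion (Sussmann, 1992; see also Xia & Xu, 2025) and by complex poles (Albertini et al., 1993). Fefferman (1994) used complex singularities to identify deep networks. To handle the derivative terms, Fukumizu constructs a basis of the input space in general position, continues a supposed relation meromorphically along each basis vector, and eliminates the units in order of decreasing slope by comparing orders of poles.

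Later work has aimed at more general statements. Rynkiewicz (2010) extends Fukumizu's result using the same basis. Benning (2025, Section 8.2) treats polynomial coefficients by complex analysis, beginning with one-dimensional inputs. Bioli et al. (2026, Proposition 2.3) allow polynomial coefficients, derivatives of every order and additional exponential terms. Grohs and Trödler (2026, Theorem 1.3) extend the rank criterion to arbitrary depth by means of a "private poles" lemma.

Our aim is to prove the original theorem with as little machinery as possible. The simplification comes from moving along **the longest weight vector itself** instead of along generic directions, starting on the hyperplane where the input of that unit is zero. One inequality then separates this unit from all the others, whatever the starting point. The only fact about analytic functions that the proof uses is that an everywhere convergent power series which vanishes on the real line has zero coefficients.

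Two ingredients are taken from Fukumizu's proof: looking at the first complex singularity of the steepest unit, and noting that a nonzero real polynomial of degree at most one has no nonreal root. Clearing denominators is a standard step (compare Zhang, 2024, Proposition 5.3). That a longest vector of a finite set is singled out by its own direction is a familiar fact of convex geometry. Our contribution is to combine these so that the rest of the apparatus becomes unnecessary.

Section 2 fixes the notation, Section 3 states the theorem, and Section 4 proves it. Section 5 summarizes what the proof saves and what it does not cover.

## 2 DEFINITIONS AND PRELIMINARIES

### 2.1 Neural Networks

The logistic function $\sigma(t)=1/(1+e^{-t})$ satisfies

$$\sigma'=\sigma-\sigma^2,\qquad \sigma(t)+\sigma(-t)=1. \tag{1}$$

**Definition 1** *A three-layer perceptron with $H$ hidden units is a map $\mathbf f(\cdot;\boldsymbol\theta):\mathbf R^L\to\mathbf R^M$ with components*

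$$f^i(\mathbf x;\boldsymbol\theta)=\eta_i+\sum_{j=1}^H w_{ij}\,\sigma(\ell_j(\mathbf x)),\qquad \ell_j(\mathbf x)=\mathbf u_j\cdot\mathbf x+\zeta_j. \tag{2}$$

*Its parameter $\boldsymbol\theta$ consists of all the real numbers $w_{ij},\eta_i,u_{jk},\zeta_j$.*

**Definition 2** *The network is irreducible when the following conditions hold, and reducible otherwise:*

- (I1) *every $\mathbf u_j$ is nonzero;*
- (I2) *for every $j$ there is an $i$ with $w_{ij}\ne0$;*
- (I3) *$\ell_j\ne\pm\ell_k$ as functions whenever $j\neq k$.*

### 2.2 Fisher Information Matrix

Let the input $\mathbf x$ have density $q$. Given $\mathbf x$, let the output $\mathbf y$ be Gaussian with mean $\mathbf f(\mathbf x;\boldsymbol\theta)$ and a fixed positive definite covariance $V$. Write $p(\mathbf x,\mathbf y;\boldsymbol\theta)$ for the joint density.

**Definition 3** *The Fisher information matrix $I(\boldsymbol\theta)$ is the symmetric matrix of the quadratic form*

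$$Q(\boldsymbol\delta)=E\big[(\boldsymbol\delta\cdot\nabla_{\boldsymbol\theta}\log p)^2\big]. \tag{3}$$

To speak of the matrix presupposes that $Q$ is finite, as it is when $q$ has finite second moments. We need no moment assumption: everything below remains valid if $Q$ takes the value $+\infty$, with "positive definite" meaning that $Q(\boldsymbol\delta)>0$ for all $\boldsymbol\delta\neq\mathbf 0$.

Let $\mathbf h_{\boldsymbol\delta}=\sum_a\delta_a\,\partial\mathbf f/\partial\theta_a$ be the derivative of the network in the direction $\boldsymbol\delta$. The following reduction is standard, and is also the first step in Fukumizu (1996).

**Lemma 1** *If $q$ is positive and continuous, then $Q(\boldsymbol\delta)=0$ exactly when $\mathbf h_{\boldsymbol\delta}$ vanishes on $\mathbf R^L$.*

**[Proof]** We have $\boldsymbol\delta\cdot\nabla_{\boldsymbol\theta}\log p=\mathbf h_{\boldsymbol\delta}^TV^{-1}(\mathbf y-\mathbf f)$. Given $\mathbf x$, the vector $\mathbf y-\mathbf f$ has mean zero and covariance $V$, so

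$$Q(\boldsymbol\delta)=\int \mathbf h_{\boldsymbol\delta}(\mathbf x)^TV^{-1}\mathbf h_{\boldsymbol\delta}(\mathbf x)\,q(\mathbf x)\,d\mathbf x. \tag{4}$$

The integrand is continuous and nonnegative, and it is positive wherever $\mathbf h_{\boldsymbol\delta}\neq\mathbf 0$. **Q.E.D.**

### 2.3 Minimal Networks

**Definition 4** *A network is minimal when its input-output map cannot be realized with fewer hidden units. A constant map counts as a network with no hidden units.*

A reducible network is not minimal. A unit violating (I1) can be absorbed into the output biases, a unit violating (I2) can be deleted, and two units violating (I3) can be merged by eq.(1).

## 3 MAIN THEOREM

**Theorem 1 (Fukumizu, 1996)** *For a positive continuous input density, $I(\boldsymbol\theta)$ is positive definite if and only if $\mathbf f(\cdot;\boldsymbol\theta)$ is irreducible.*

**Corollary 1 (Fukumizu, 1996)** *For such a density, $I(\boldsymbol\theta)$ is positive definite if and only if $\mathbf f(\cdot;\boldsymbol\theta)$ is minimal.*

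The corollary was originally deduced from Sussmann's uniqueness theorem. Here it follows from the same lemma as Theorem 1.

Both statements also hold for logistic output units. Applying $\sigma$ to $f^i$ multiplies $h^i_{\boldsymbol\delta}$ by the positive function $\sigma'(f^i)$, so the null directions are unchanged. Minimality is unchanged because $\sigma$ is injective.

### Example

The denominator $1+e^{-\ell_j}$ of the $j$th unit vanishes exactly where $\ell_j$ is an odd multiple of $\pi\sqrt{-1}$. The proof uses complex inputs at which this happens for only one unit. Take

$$\ell_1=3x_1,\qquad \ell_2=x_1,\qquad \ell_3=1-3x_1,\qquad \ell_4=3x_2 .$$

The vector $\mathbf u_1=(3,0)$ has maximal length. Start at any real point $(0,s)$ of the line $\ell_1=0$ and move in the imaginary direction of $\mathbf u_1$ to $(\pi\sqrt{-1}/3,\,s)$. The four functions take the values

$$\pi\sqrt{-1},\qquad \pi\sqrt{-1}/3,\qquad 1-\pi\sqrt{-1},\qquad 3s .$$

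For every $s$, only the first denominator vanishes. Parallel weights, orthogonal weights and ties in length do no harm. The shorter vector $\mathbf u_2$ could not have been used, since every zero of $1+e^{-x_1}$ is a zero of $1+e^{-3x_1}$.

## 4 MATHEMATICAL PROOFS

All the work is in the following lemma.

**Lemma 2** *Let $\ell_1,\dots,\ell_H$ satisfy* (I1) *and* (I3). *Let $c$ be a real number, and let $A_j,B_j$ be real affine functions on $\mathbf R^L$. If*

$$c+\sum_{j}\Big(A_j\,\sigma(\ell_j)+B_j\,\sigma(\ell_j)^2\Big)=0\quad\text{on }\mathbf R^L, \tag{5}$$

*then $c$ and all the $A_j$ and $B_j$ are zero.*

**[Proof]** Discard every $j$ for which $A_j$ and $B_j$ are both the zero function. If no index remains, then $c=0$ and we are done. Otherwise, number the remaining indices so that $\mathbf u_1$ has the greatest Euclidean length among them.

Put $(C,n)=(B_1,2)$ if $B_1\not\equiv0$, and $(C,n)=(A_1,1)$ otherwise, so that $C\not\equiv0$. Let $D_j=1+e^{-\ell_j}=1/\sigma(\ell_j)$. Multiplying eq.(5) by $D_1^{\,n}\prod_{j\ne1}D_j^2$ gives

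$$C\prod_{j\ne1}D_j^2+D_1G=0, \tag{6}$$

where $G$ is a polynomial in $\mathbf x$ and the $D_j$.

Let $\mathbf v=\mathbf u_1/\|\mathbf u_1\|^2$, and let $\mathbf a$ be any real point with $\ell_1(\mathbf a)=0$. At $\mathbf x=\mathbf a+t\mathbf v$, the left side of eq.(6) is an everywhere convergent power series in $t$. It vanishes for real $t$, so its coefficients are zero. Hence eq.(6) also holds at $\mathbf z=\mathbf a+\pi\sqrt{-1}\,\mathbf v$, where

$$\ell_j(\mathbf z)=\ell_j(\mathbf a)+\pi\sqrt{-1}\,(\mathbf u_j\cdot\mathbf v).$$

In particular $D_1(\mathbf z)=0$. Conversely, if $D_j(\mathbf z)=0$, then $\ell_j(\mathbf a)=0$ and $\mathbf u_j\cdot\mathbf v$ is an odd integer, so

$$1\le|\mathbf u_j\cdot\mathbf v|\le\frac{\|\mathbf u_j\|}{\|\mathbf u_1\|}\le1. \tag{7}$$

Equality in the Cauchy–Schwarz inequality gives $\mathbf u_j=\pm\mathbf u_1$. Since $\ell_j$ and $\ell_1$ both vanish at $\mathbf a$, we get $\ell_j=\pm\ell_1$, and so $j=1$ by (I3).

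Thus eq.(6) forces

$$0=C(\mathbf z)=C(\mathbf a)+\pi\sqrt{-1}\,(\nabla C\cdot\mathbf v).$$

The real and imaginary parts show that $C$ vanishes on the line $\mathbf a+\mathbf R\mathbf v$. These lines are the normals to the hyperplane $\ell_1=0$, and they cover $\mathbf R^L$. Hence $C\equiv0$, a contradiction. **Q.E.D.**

### Proof of the main theorem

Denote the components of $\boldsymbol\delta$ along $w_{ij},\eta_i,u_{jk},\zeta_j$ by $\alpha_{ij},\alpha_{i0},\beta_{jk},\beta_{j0}$, and put $b_j(\mathbf x)=\beta_{j0}+\sum_{k=1}^L\beta_{jk}x_k$. The chain rule and eq.(1) give

$$h^i_{\boldsymbol\delta}=\alpha_{i0}+\sum_{j=1}^H\Big((\alpha_{ij}+w_{ij}b_j)\,\sigma(\ell_j)-w_{ij}b_j\,\sigma(\ell_j)^2\Big). \tag{8}$$

By Lemma 1, $I(\boldsymbol\theta)$ is positive definite exactly when $\mathbf h_{\boldsymbol\delta}\equiv\mathbf 0$ implies $\boldsymbol\delta=\mathbf 0$.

[ $\Leftarrow$ ] Let the network be irreducible, and suppose $\mathbf h_{\boldsymbol\delta}\equiv\mathbf 0$. Lemma 2 applied to eq.(8) gives $\alpha_{i0}=0$ and $w_{ij}b_j\equiv0$, and then $\alpha_{ij}=0$, for all $i$ and $j$. By (I2), every $b_j$ is zero. Hence $\boldsymbol\delta=\mathbf 0$.

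[ $\Rightarrow$ ] Each way of being reducible gives a nonzero $\boldsymbol\delta$ with $\mathbf h_{\boldsymbol\delta}\equiv\mathbf 0$. Components not listed are zero.

- If $\mathbf u_j=\mathbf 0$, take $\alpha_{1j}=1$ and $\alpha_{10}=-\sigma(\zeta_j)$.
- If $w_{ij}=0$ for all $i$, take $\beta_{j0}=1$.
- If $\ell_j=\ell_k$ with $j\ne k$, take $\alpha_{1j}=1$ and $\alpha_{1k}=-1$.
- If $\ell_j=-\ell_k$ with $j\ne k$, take $\alpha_{1j}=\alpha_{1k}=1$ and $\alpha_{10}=-1$.

**Q.E.D.**

### Proof of the corollary

By Theorem 1 and Section 2.3, it remains to show that an irreducible network $\mathbf f$ is minimal. Suppose it is not. Let $\mathbf g$ be a minimal network with the same map, so that $\mathbf g$ is irreducible and has fewer than $H$ hidden units.

The $H$ pairs $\{\pm\ell_j\}$ are disjoint, so one of them, say $\{\pm\ell_1\}$, contains the affine input of no unit of $\mathbf g$. Choose $i$ with $w_{i1}\neq0$. In the identity $f^i-g^i=0$, use eq.(1) to merge terms whose affine inputs agree up to sign. The result satisfies the hypotheses of Lemma 2, and the coefficient of $\sigma(\ell_1)$ is still $w_{i1}$. Hence $w_{i1}=0$, a contradiction. **Q.E.D.**

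## 5 CONCLUSION

We have proved Fukumizu's regularity condition, and its corollary on minimal networks, from a single substitution. Compared with the original proof:

- The explicit vector $\mathbf u_1/\|\mathbf u_1\|^2$ and eq.(7) replace the lemma on a basis in general position and the case analysis of equal slopes.
- Evaluating a power series replaces meromorphic continuation and the classification of isolated singularities.
- One choice of a longest vector replaces sorting and eliminating all $H$ units on each of $L$ lines.
- The corollary no longer depends on Sussmann's theorem.

This step-by-step comparison concerns the original proof. Our account of the later generalizations rests on their statements and stated methods, not on a line-by-line comparison with their proofs. None of them is used here, and our argument does not replace them. It treats one hidden layer, whereas Grohs and Trödler (2026) treat any depth. Its last step also needs $C$ to be affine, since the nonzero quadratic $\ell_1^2+\pi^2$ vanishes at all our points $\mathbf z$, whereas Bioli et al. (2026) allow coefficients of any degree. Affine coefficients are all that the information matrix produces, which is why one substitution suffices.
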